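\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\z}{\mathbf z}
\newcommand{\bv}{\mathbf v}
\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}
\newcommand{\hg}{\hat{\mathbf g}}
\newcommand{\ex}{\eta_{\mathbf x}}
\newcommand{\ey}{\eta_{\mathbf y}}
\newcommand{\Y}{\mathcal Y}
\newcommand{\EE}{\mathbb E}
\newcommand{\br}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Single Lyapunov Function for\\ Two-Timescale Gradient Descent Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

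\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the complexity bounds of Lin, Jin and Jordan for two-timescale gradient descent ascent (TTGDA) on $\min_{\x}\max_{\y\in\Y}f(\x,\y)$, where $f$ is nonconvex in $\x$ and concave in $\y$. Their four theorems treat smooth and nonsmooth objectives, with and without strong concavity, under exact and stochastic gradients. We obtain all of them, with the original stepsizes, from a single one-step inequality. The Lyapunov function is a min-max proximal envelope in which the squared distance to the ascent iterate is added rather than subtracted. With this choice there is no need to show that the ascent iterates nearly solve the inner problem, which is the central step of the earlier proofs. The inequality also permits larger descent steps. These improve the smooth nonconvex-concave bound from $O(\epsilon^{-6})$ to $O(\epsilon^{-4})$, and its stochastic and nonsmooth versions from $O(\epsilon^{-8})$ to $O(\epsilon^{-6})$.
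\end{abstract}

\section{Introduction}
Minimax problems go back to the theory of zero-sum games \citep{vN}, and today they describe learning tasks such as generative modeling \citep{GAN} and robust training \citep{Sinha}. In these tasks the minimizing player seldom faces a convex objective. We consider
\begin{equation}\label{eq:problem}
\min_{\x\in\br^m}\Phi(\x),\qquad \Phi(\x)=\max_{\y\in\Y}f(\x,\y),
\end{equation}
where $\Y\subseteq\br^n$ is convex and compact and $f$ is concave in $\y$. The most basic method for Eq.~\eqref{eq:problem} lets both players take a gradient step at once:
\begin{equation}\label{eq:alg}
\x_{t+1}=\x_t-\ex\hg_{\x}^t,\qquad \y_{t+1}=\mathcal P_{\Y}(\y_t+\ey^t\hg_{\y}^t),\qquad t=0,1,\dots
\end{equation}
After $T$ steps it outputs a uniformly random one of $\x_0,\dots,\x_T$. With unequal stepsizes the method is called TTGDA if $\hg^t$ is an exact (sub)gradient, and TTSGDA if $\hg^t$ averages $M$ stochastic ones \citep{Heusel}.

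The main results of \citet{LJJ}, which extend \citet{LJJ20}, are four theorems on the number of gradient evaluations needed to reach an $\epsilon$-stationary point of $\Phi$. With $\kappa$ the condition number, their orders are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Setting & TTGDA & TTSGDA & Reproved here as\\
\hline
smooth, strongly concave & $O(\kappa^2\epsilon^{-2})$ & $O(\kappa^3\epsilon^{-4})$ & Theorem~\ref{thm:ssc}\\
smooth, concave & $O(\epsilon^{-6})$ & $O(\epsilon^{-8})$ & Theorem~\ref{thm:sc}\\
nonsmooth, strongly concave & $\tilde O(\epsilon^{-6})$ & $\tilde O(\epsilon^{-6})$ & Theorem~\ref{thm:nsc}\\
nonsmooth, concave & $O(\epsilon^{-8})$ & $O(\epsilon^{-8})$ & Theorem~\ref{thm:nc}\\
\hline
\end{tabular}
\end{center}
The original proofs regard the $\x$-update as inexact descent on $\Phi$, and most of their effort goes into bounding the inexactness. For the first row, a recursion for the distance from $\y_t$ to the inner maximizer is unrolled. For the other three, the gaps $\Phi(\x_t)-f(\x_t,\y_t)$ are bounded on average: one cuts time into blocks, freezes a maximizer in each block, estimates the drift within the block and tunes the block length. This takes eleven lemmas, each with a deterministic and a stochastic version.

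Our proof omits this stage. Up to a small regularization term, it uses the Lyapunov function
\begin{equation}\label{eq:intro}
V(\x,\y)=\min_{\w\in\br^m}\max_{\z\in\Y}\left\{f(\w,\z)+\rho\|\w-\x\|^2+\rho\tfrac{\ex}{\ey}\|\z-\y\|^2\right\},
\end{equation}
where $\rho$ is a modulus of weak convexity in $\x$. Because the two quadratic terms have the \emph{same} sign, their sum is the weighted squared distance used in the textbook analysis of convex-concave problems. We perform one step of that analysis, with a saddle point of the expression in braces as the comparison point. The resulting inequality (Lemma~\ref{lem:step}) telescopes, and it holds in all eight cases of the table. What remains is to convert its left side into the stationarity measure and to insert the stepsizes. No lemma of \citet{LJJ} is used.

The inequality is also sharper than the block argument. Remarks~\ref{rem:ssc}, \ref{rem:sc}, \ref{rem:nsc} and~\ref{rem:nc} record what it gives for other parameter choices.

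\paragraph{Notation.} Norms are Euclidean and $\mathcal P_{\Y}$ is the projection onto $\Y$. We write $D>0$ for the diameter of $\Y$, set $\Delta_\Phi=\Phi(\x_0)-\inf\Phi$, and let $\EE_t$ denote expectation given everything that precedes the draw of $\hg^t$. The symbol $O(\cdot)$ hides absolute constants, except in informal summaries such as the table above, and $\tilde O(\cdot)$ also hides logarithms. Results of \citet{LJJ} are numbered as in the arXiv version.

\section{Related Work}
\paragraph{Nonconvex-concave setting.} The closest analyses are those of \citet{LJJ20,LJJ}. Their block argument was carried over to alternating proximal steps by \citet{BB} and to extragradient and optimistic steps by \citet{Mahdavinia}. We know of no earlier proof of the last three rows of the table that avoids it. The first row is different. For smooth and strongly concave problems there are short Lyapunov arguments that add to $\Phi$ a multiple of the squared distance to the inner maximizer \citep{Chen} or of the inner gap \citep{Yang}. They depend on the smoothness of $\Phi$, which is lost in the other rows. For the first row, our gain is only that no separate descent analysis is needed.

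Proximal min-max subproblems are the basis of the nested-loop methods of \citet{Rafique} and \citet{Yan}. Their values and solutions also appear in the potentials of single-loop methods that maintain an extra proximal center \citep{Zhang,Yang,Hu,Li}. These methods already attain $O(\epsilon^{-4})$ for smooth concave problems with exact gradients \citep{Zhang,Li} and for nonsmooth strongly concave problems \citep{Yan}, and $\tilde O(\epsilon^{-6})$ for stochastic concave problems \citep{Rafique}. Our remarks show that the unmodified iteration in Eq.~\eqref{eq:alg} has the same dependence on $\epsilon$.

\paragraph{Nonconvex-nonconcave setting.} If the last term in Eq.~\eqref{eq:intro} is replaced by $-\rho\|\z-\y\|^2$, one obtains the saddle envelope of \citet{AW}. \citet{Grimmer} used that envelope to study the proximal point method without concavity. We have not seen the version with a positive sign used to analyze descent ascent.

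\paragraph{Other settings.} Several ingredients come from minimization. Using a Moreau envelope as a Lyapunov function, and bounding its change by freezing the proximal point, is due to \citet{DD}; our argument is a two-player form of theirs. Treating a Lipschitz function as smooth up to an additive error follows \citet{DGN}. The small quadratic term that supplies strong concavity is the smoothing device of \citet{Nesterov}, used here only in the analysis. The cancellation for stepsizes $1/(\mu t)$ is that of \citet{HAK}, and comparing a noisy projected step with a noiseless one is standard \citep[see, e.g.,][]{GLZ}.

\section{Preliminaries and Technical Background}
A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. A function $\phi$ is $\rho$-weakly convex if $\phi+\frac\rho2\|\cdot\|^2$ is convex, and $\mu$-strongly concave if $\phi+\frac\mu2\|\cdot\|^2$ is concave. We allow $\mu=0$. One assumption covers all four settings.

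\begin{assumption}\label{ass:all}
The set $\Y$ is convex and compact, $\y_0\in\Y$, $\Delta_\Phi<\infty$, and $f(\x,\cdot)$ is $\mu$-strongly concave on $\Y$ for every $\x$, with $\mu\ge0$. Moreover, $\rho>0$ and one of the following holds.
\begin{itemize}
\item[\textup{(S)}] $f$ is $\ell$-smooth, $\rho\ge\ell$, and $\ey^t\le1/\ell$ for all $t$. In this case we put $K=0$.
\item[\textup{(N)}] $f$ is $L$-Lipschitz, and $\rho$-weakly convex in $\x$. In this case we put $K=L^2$.
\end{itemize}
The oracle returns $\hg^t=\g^t+\e^t$, where $\g^t=\EE_t[\hg^t]$ satisfies $\g^t_{\x}\in\partial_{\x}f(\x_t,\y_t)$ and $\g^t_{\y}\in\partial_{\y}f(\x_t,\y_t)$, and $\EE_t\|\e^t\|^2\le\sigma^2/M$.
\end{assumption}
TTGDA is the case $\sigma=0$, $M=1$. We write $L_\sigma^2=L^2+\sigma^2$. In both (S) and (N), each $f(\cdot,\y)$ is $\rho$-weakly convex, and hence so is the maximum $\Phi$. Its Moreau envelope is $\Phi_{1/2\rho}(\x)=\min_{\w}\{\Phi(\w)+\rho\|\w-\x\|^2\}$.

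\begin{definition}\label{def:stat}
A point $\x$ is $\epsilon$-stationary if $\|\nabla\Phi(\x)\|\le\epsilon$ in the smooth and strongly concave setting, and if $\|\nabla\Phi_{1/2\rho}(\x)\|\le\epsilon$ in the other three settings, with $\rho=\ell$ when $f$ is smooth. The algorithm returns an $\epsilon$-stationary point if the expected square of this norm at its output is at most $\epsilon^2$.
\end{definition}
This is the guarantee established by \citet{LJJ}. Besides elementary convexity, we use three classical facts.
\begin{itemize}
\item[(F1)] A continuous function on $\br^m\times\Y$ that is strongly convex in its first argument and strongly concave in its second has a unique saddle point \citep[Chapter~VI]{ET}.
\item[(F2)] If $\hat\x$ attains the minimum defining $\Phi_{1/2\rho}(\x)$, then $\nabla\Phi_{1/2\rho}(\x)=2\rho(\x-\hat\x)\in\partial\Phi(\hat\x)$ \citep[Section~2]{DD}.
\item[(F3)] If $f$ is smooth and $f(\x,\cdot)$ has a unique maximizer $\bv$ in $\Y$, then $\nabla\Phi(\x)=\nabla_{\x}f(\x,\bv)$ \citep{Danskin}.
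\end{itemize}

We now define the Lyapunov function. Put $c_{t+1}=\rho\ex/\ey^t$ for $t\ge0$, and let $c_0,\lambda\ge0$ be numbers such that, for all $t\ge0$,
\begin{equation}\label{eq:cond}
\mu_t:=\mu-\frac{c_{t+1}-c_t}{\rho\ex}\ge0,\qquad \mu+2\lambda\ge8c_{t+1}.
\end{equation}
For constant stepsizes we always take $c_0=c_1$, so that $\mu_t=\mu$. We need $\lambda>0$ only when $\mu=0$. Define
\begin{align*}
H_t(\w,\z)&=f(\w,\z)+\rho\|\w-\x_t\|^2+c_t\|\z-\y_t\|^2-\lambda\|\z-\y_0\|^2,\\
h_t(\w,\z)&=f(\w,\z)+\rho\|\w-\x_t\|^2+c_{t+1}\|\z-\y_{t+1}\|^2-\lambda\|\z-\y_0\|^2,
\end{align*}
and $V_t=\inf_{\w}\max_{\z\in\Y}H_t(\w,\z)$. Since $V_0\le\Phi(\x_0)+c_0D^2$ and $V_t\ge\inf\Phi-\lambda D^2$, we have
\begin{equation}\label{eq:range}
V_0-V_{T+1}\le\Delta_\Phi+(c_0+\lambda)D^2.
\end{equation}
The function $h_t$ lies halfway between $H_t$ and $H_{t+1}$: the variable $\y$ has moved and $\x$ has not. It is $\rho$-strongly convex in $\w$ and, by Eq.~\eqref{eq:cond}, $6c_{t+1}$-strongly concave in $\z$. Let $(\w_t,\z_t)$ be its saddle point, and set
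\[
R_t=\rho\|\w_t-\x_t\|^2+2c_{t+1}\|\z_t-\y_{t+1}\|^2+\tfrac{\mu_t}{2}\|\z_t-\y_t\|^2 .
\]
The first lemma is the one-step inequality, and the second restates it in terms of the Moreau envelope.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass:all} and Eq.~\eqref{eq:cond}, we have for every $t\ge0$
\[
\EE[R_t]\le\frac{\EE[V_t-V_{t+1}]}{2\rho\ex}+\ex\EE\|\hg_{\x}^t\|^2+2\ey^t\Big(K+\frac{\sigma^2}{M}\Big)+\lambda D^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:moreau}
Suppose in addition that $f$ is $L$-Lipschitz in $\x$, and let $\bar\eta_{\y}=\frac1{T+1}\sum_{t=0}^T\ey^t$. Then
\begin{align*}
\frac1{T+1}\sum_{t=0}^T\EE\|\nabla\Phi_{1/2\rho}(\x_t)\|^2\le{}&\frac{3(\Delta_\Phi+(c_0+\lambda)D^2)}{\ex(T+1)}\\
&+6\rho\ex L_\sigma^2+12\rho\bar\eta_{\y}(K+\sigma^2)+18\rho\lambda D^2 .
\end{align*}
\end{lemma}

\section{Smooth Minimax Optimization}
From here on, the conditions on $\Y$, $\y_0$, $\Delta_\Phi$ and the oracle in Assumption~\ref{ass:all} are in force. The parameters in each theorem are those of \citet{LJJ}, written so that one formula serves both algorithms.

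\subsection{Main results}
\begin{assumption}\label{ass:ssc}
$f$ is $\ell$-smooth, and $f(\x,\cdot)$ is $\mu$-strongly concave with $\mu>0$. We write $\kappa=\ell/\mu\ge1$.
\end{assumption}
\begin{assumption}\label{ass:sc}
$f$ is $\ell$-smooth, $f(\cdot,\y)$ is $L$-Lipschitz, and $f(\x,\cdot)$ is concave.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~4.4]{LJJ}}]\label{thm:ssc}
Under Assumption~\ref{ass:ssc}, let $\ey=\frac1\ell$, $\ex=\frac{\ey}{16(\kappa+1)^2}$ and $M=\lceil\max\{1,48\kappa\sigma^2\epsilon^{-2}\}\rceil$. Then TTGDA and TTSGDA return an $\epsilon$-stationary point within
\[
O\left(\frac{\kappa^2\ell\Delta_\Phi+\kappa\ell^2D^2}{\epsilon^2}\max\left\{1,\frac{\kappa\sigma^2}{\epsilon^2}\right\}\right)
\]
gradient evaluations.
\end{theorem}
\begin{remark}\label{rem:ssc}
The same bound holds with $M=1$ if we take $\ey=\min\{\frac1\ell,\frac{\epsilon^2}{48\kappa\ell\sigma^2}\}$ and keep the ratio $\ex/\ey$. This case is left open in \citet[Remark~4.5]{LJJ}.
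\end{remark}

\begin{theorem}[{\citealp[Theorem~4.6]{LJJ}}]\label{thm:sc}
Under Assumption~\ref{ass:sc}, let $M=1$. Take $\ey=\frac1\ell$ for TTGDA and $\ey=\min\{\frac1{2\ell},\frac{\epsilon^2}{32\ell\sigma^2}\}$ for TTSGDA, and let
\[
\ex=\min\left\{\frac{\epsilon^2}{80\ell L_\sigma^2},\frac{\ey\epsilon^4}{4096\ell^2L_\sigma^2D^2}\right\}.
\]
Then both algorithms return an $\epsilon$-stationary point within
\[
O\left(\frac{\ell L_\sigma^2\Delta_\Phi}{\epsilon^4}\max\left\{1,\frac{\ell^2D^2}{\epsilon^2},\frac{\ell^2D^2\sigma^2}{\epsilon^4}\right\}\right)
\]
gradient evaluations.
\end{theorem}
\begin{remark}\label{rem:sc}
The original bound has a further term proportional to $\Phi(\x_0)-f(\x_0,\y_0)$, which we do not need. If the second entry in the definition of $\ex$ is replaced by $\frac{\ey\epsilon^2}{4096\ell^2D^2}$, the bound becomes
$O\big(\ell\Delta_\Phi\epsilon^{-4}\max\{L_\sigma^2,\ \ell^2D^2,\ \ell^2D^2\sigma^2\epsilon^{-2}\}\big)$.
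\end{remark}

\subsection{Discussions}
Remark~\ref{rem:sc} gives $O(\epsilon^{-4})$ for TTGDA. This is consistent with the $\Omega(\epsilon^{-6})$ bound of \citet{Mahdavinia}, quoted also by \citet{Li}, because that bound concerns the previously analyzed stepsize $\ex=\Theta(\epsilon^4)$. The block argument needs so small a step in order to keep $\y_t$ nearly optimal against $\x_t$ on average. We never require this, and $\ex=\Theta(\epsilon^2)$ suffices.

\subsection{Proof sketch}
Take exact gradients, constant stepsizes and $\lambda=0$. The point $\z_t$ maximizes $H_{t+1}(\w_t,\cdot)$, and $\w_t$ minimizes $H_t(\cdot,\z_t)$. Therefore
\[
V_{t+1}-V_t\le H_{t+1}(\w_t,\z_t)-H_t(\w_t,\z_t).
\]
On the right $f$ cancels, leaving the change in a weighted squared distance to $(\w_t,\z_t)$. As in the convex-concave case, this change is at most $2\rho\ex$ times $f(\w_t,\y_{t+1})-f(\x_t,\z_t)$, up to quadratic terms. The saddle point inequality makes this difference negative enough to pay for weak convexity and leave $-R_t$. Finally, $\rho R_t$ dominates the squared stationarity measure up to a constant. We use $\rho=\ell$ for Theorem~\ref{thm:sc} and $\rho=\kappa\ell$ for Theorem~\ref{thm:ssc}. The appendices contain the complete proofs.

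\section{Nonsmooth Minimax Optimization}
The same two lemmas apply without smoothness, now with $K=L^2$.

\subsection{Main results}
\begin{assumption}\label{ass:nsc}
$f$ is $L$-Lipschitz, $f(\cdot,\y)$ is $\rho$-weakly convex, and $f(\x,\cdot)$ is $\mu$-strongly concave on $\Y$ with $\mu>0$.
\end{assumption}
\begin{assumption}\label{ass:nc}
$f$ is $L$-Lipschitz, $f(\cdot,\y)$ is $\rho$-weakly convex, and $f(\x,\cdot)$ is concave.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~5.4]{LJJ}}]\label{thm:nsc}
Under Assumption~\ref{ass:nsc}, put $s=\frac{64\rho L_\sigma^2}{\mu\epsilon^2}$ and $\Lambda=\max\{1,\log(1+s^2)\}$. Let $M=1$ and
\[
\ex=\min\left\{\frac{\epsilon^2}{48\rho L_\sigma^2},\frac1{\mu s^2\Lambda^2}\right\},\qquad B=\left\lfloor\frac1{\sqrt{\mu\ex}}\right\rfloor+1,\qquad \ey^t=\frac1{\mu(1+(t\bmod B))}.
\]
Then TTGDA and TTSGDA return an $\epsilon$-stationary point within
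\[
O\left(\frac{\rho L_\sigma^2\Delta_\Phi}{\epsilon^4}\max\left\{1,\frac{\rho L_\sigma^2}{\mu\epsilon^2},\frac{\rho L_\sigma^2}{\mu\epsilon^2}\log^2\left(1+\frac{\rho^2L_\sigma^4}{\mu^2\epsilon^4}\right)\right\}\right)
\]
gradient evaluations.\footnote{The original numbers the stepsizes $\frac1\mu,\frac1{2\mu},\dots,\frac1{B\mu},\frac1\mu,\dots$ from $1$, and we number them from $0$. Its stochastic statement prints $\rho^2L_\sigma^2/(\mu\epsilon^2)$ inside the maximum. Its proof ends with $\rho L_\sigma^2/(\mu\epsilon^2)$, as here.}
\end{theorem}
\begin{remark}\label{rem:nsc}
Restarts are unnecessary. The constant stepsizes $\ey=\frac{\epsilon^2}{16\rho L_\sigma^2}$ and $\ex=\ey\min\{\frac13,\frac\mu{8\rho}\}$ give the bound $O\big(\rho L_\sigma^2\epsilon^{-4}(\Delta_\Phi\max\{1,\rho/\mu\}+\rho D^2)\big)$.
\end{remark}

\begin{theorem}[{\citealp[Theorem~5.6]{LJJ}}]\label{thm:nc}
Under Assumption~\ref{ass:nc}, let $M=1$. Take $\ey=\frac{\epsilon^2}{16\rho L^2}$ for TTGDA and $\ey=\frac{\epsilon^2}{32\rho L_\sigma^2}$ for TTSGDA, and let
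\[
\ex=\min\left\{\frac{\epsilon^2}{48\rho L_\sigma^2},\frac{\ey\epsilon^4}{4096\rho^2L_\sigma^2D^2}\right\}.
\]
Then both algorithms return an $\epsilon$-stationary point within
\[
O\left(\frac{\rho L_\sigma^2\Delta_\Phi}{\epsilon^4}\max\left\{1,\frac{\rho^2L_\sigma^2D^2}{\epsilon^4}\right\}\right)
\]
gradient evaluations.
\end{theorem}
\begin{remark}\label{rem:nc}
If the second entry in the definition of $\ex$ is replaced by $\frac{\ey\epsilon^2}{4096\rho^2D^2}$, the bound becomes $O\big(\rho L_\sigma^2\Delta_\Phi\epsilon^{-4}\max\{1,\rho^2D^2\epsilon^{-2}\}\big)$.
\end{remark}

\section{Conclusion}
The four complexity theorems for TTGDA and TTSGDA follow from one inequality for the function in Eq.~\eqref{eq:intro}. In this proof the separation of timescales has a plain role: the ratio $\ex/\ey$ must be small enough for the inner problem defining the Lyapunov function to remain strongly concave. It would be interesting to know whether the same function handles alternating or non-Euclidean updates.

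\appendix
\section{Proofs for Technical Lemmas}\label{app:lemmas}
When $t$ is fixed, we abbreviate
\[
(\x,\y)=(\x_t,\y_t),\quad (\x^+,\y^+)=(\x_{t+1},\y_{t+1}),\quad (\w,\z)=(\w_t,\z_t),\quad \eta=\ey^t,\quad c=c_{t+1},
\]
and drop the index from $h_t$, $\g^t$, $\hg^t$ and $\e^t$. Thus $c\eta=\rho\ex$. All expectations below are finite, because $\Y$ is bounded and the (sub)gradients of $f$ grow at most linearly. Strong convexity and strong concavity of $h$ at its saddle point give
\begin{equation}\label{eq:saddle}
h(\w,\z')+\tfrac\rho2\|\w'-\w\|^2+3c\|\z'-\z\|^2\le h(\w',\z)\qquad\text{for all }\w'\in\br^m,\ \z'\in\Y.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:step}}
\emph{Step 1: compare both values of $V$ at one point.} The functions $H_{t+1}(\w,\cdot)$ and $h(\w,\cdot)$ differ by a constant, and so do $H_t(\cdot,\z)$ and $h(\cdot,\z)$. Hence
\[
V_{t+1}\le\max_{\z'\in\Y}H_{t+1}(\w,\z')=H_{t+1}(\w,\z),\qquad V_t\ge\min_{\w'}H_t(\w',\z)=H_t(\w,\z).
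\]
Subtracting, we obtain
\begin{align}
\frac{V_{t+1}-V_t}{2\rho\ex}&\le\frac{\|\w-\x^+\|^2-\|\w-\x\|^2}{2\ex}+\frac{\|\z-\y^+\|^2-\|\z-\y\|^2}{2\eta}+\frac{\mu-\mu_t}2\|\z-\y\|^2\notag\\
&\le\ip{\hg_{\x}}{\w-\x}+\tfrac{\ex}2\|\hg_{\x}\|^2+\ip{\hg_{\y}}{\y^+-\z}-\tfrac1{2\eta}\|\y^+-\y\|^2+\tfrac{\mu-\mu_t}2\|\z-\y\|^2.\label{eq:a}
\end{align}
The second line expands the squares and uses the projection inequality $\ip{\y^+-\y-\eta\hg_{\y}}{\y^+-\z}\le0$.

\medskip\noindent\emph{Step 2: bound the inner products.} We have
\begin{align}
\ip{\g_{\x}}{\w-\x}+\ip{\g_{\y}}{\y^+-\y}&\le f(\w,\y^+)-f(\x,\y)+\tfrac\rho2\|\w-\x\|^2+\tfrac1{2\eta}\|\y^+-\y\|^2+2\eta K,\label{eq:b}\\
\ip{\g_{\y}}{\y-\z}&\le f(\x,\y)-f(\x,\z)-\tfrac\mu2\|\z-\y\|^2,\label{eq:c}\\
f(\w,\y^+)-f(\x,\z)&\le-\tfrac{3\rho}2\|\w-\x\|^2-2c\|\z-\y^+\|^2+\lambda D^2.\label{eq:d}
\end{align}
In case (S), Eq.~\eqref{eq:b} is the quadratic lower bound for the $\ell$-smooth function $f$ at $(\x,\y)$, since $\ell\le\min\{\rho,1/\eta\}$. In case (N), it is the sum of the weak convexity inequality $\ip{\g_{\x}}{\w-\x}\le f(\w,\y)-f(\x,\y)+\frac\rho2\|\w-\x\|^2$ and
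\[
\ip{\g_{\y}}{\y^+-\y}+f(\w,\y)-f(\w,\y^+)\le2L\|\y^+-\y\|\le\tfrac1{2\eta}\|\y^+-\y\|^2+2\eta L^2.
\]
Eq.~\eqref{eq:c} is $\mu$-strong concavity, and Eq.~\eqref{eq:d} follows from Eq.~\eqref{eq:saddle} at $(\w',\z')=(\x,\y^+)$. When we add Eqs.~\eqref{eq:a}--\eqref{eq:d}, all values of $f$ cancel and we get
\begin{equation}\label{eq:pathwise}
\frac{V_{t+1}-V_t}{2\rho\ex}\le-R_t+\tfrac{\ex}2\|\hg_{\x}\|^2+2\eta K+\lambda D^2+N,\qquad N=\ip{\e_{\x}}{\w-\x}+\ip{\e_{\y}}{\y^+-\z}.
\end{equation}
For TTGDA we have $N=0$, and the proof ends here.

\medskip\noindent\emph{Step 3: bound the noise.} The point $(\w,\z)$ depends on $\e$ through $\y^+$, so $N$ need not have mean zero. Let $\bar\y=\mathcal P_{\Y}(\y+\eta\g_{\y})$, so that $\|\y^+-\bar\y\|\le\eta\|\e_{\y}\|$. Let $\bar h$ be $h$ with $\bar\y$ in place of $\y^+$, and let $(\bar\w,\bar\z)$ be its saddle point. Adding Eq.~\eqref{eq:saddle} at $(\bar\w,\bar\z)$ to its counterpart for $\bar h$ at $(\w,\z)$ gives
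\[
\rho\|\w-\bar\w\|^2+6c\|\z-\bar\z\|^2\le2c\ip{\bar\z-\z}{\y^+-\bar\y}\le c\|\z-\bar\z\|^2+c\eta^2\|\e_{\y}\|^2 .
\]
Dividing by $\rho\ex=c\eta$, we find $\frac1{\ex}\|\w-\bar\w\|^2+\frac1\eta\|\z-\bar\z\|^2\le\eta\|\e_{\y}\|^2$. The points $\x,\bar\y,\bar\w,\bar\z$ are determined before $\e$ is drawn, and $\EE_t[\e]=0$. Therefore, by Young's inequality,
\begin{align*}
\EE_t[N]&=\EE_t\big[\ip{\e_{\x}}{\w-\bar\w}+\ip{\e_{\y}}{\bar\z-\z}+\ip{\e_{\y}}{\y^+-\bar\y}\big]\\
&\le\EE_t\big[\tfrac{\ex}2\|\e_{\x}\|^2+\tfrac\eta2\|\e_{\y}\|^2+\tfrac1{2\ex}\|\w-\bar\w\|^2+\tfrac1{2\eta}\|\z-\bar\z\|^2+\eta\|\e_{\y}\|^2\big]\\
&\le\tfrac{\ex}2\EE_t\|\hg_{\x}\|^2+2\eta\sigma^2/M,
\end{align*}
where we also used $\EE_t\|\e_{\x}\|^2\le\EE_t\|\hg_{\x}\|^2$. Taking expectations in Eq.~\eqref{eq:pathwise} proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:moreau}}
Let $\hat\x$ minimize the $\rho$-strongly convex function $\psi=\Phi+\rho\|\cdot-\x\|^2$. Apply Eq.~\eqref{eq:saddle} with $\w'=\hat\x$ and with $\z'$ a maximizer of $f(\w,\cdot)$. This gives
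\[
\psi(\w)-\lambda D^2+\tfrac\rho2\|\w-\hat\x\|^2\le\psi(\hat\x)+c\|\z-\y^+\|^2 .
\]
Since $\psi(\w)\ge\psi(\hat\x)+\frac\rho2\|\w-\hat\x\|^2$, it follows that $\rho\|\w-\hat\x\|^2\le c\|\z-\y^+\|^2+\lambda D^2$. By (F2) and the inequality $(a+b)^2\le\frac32a^2+3b^2$,
\[
\|\nabla\Phi_{1/2\rho}(\x)\|^2=4\rho^2\|\x-\hat\x\|^2\le6\rho^2\|\w-\x\|^2+12\rho^2\|\w-\hat\x\|^2\le6\rho R_t+12\rho\lambda D^2 .
\]
Now average Lemma~\ref{lem:step} over $t=0,\dots,T$, using $\EE\|\hg_{\x}^t\|^2\le L_\sigma^2$ and Eq.~\eqref{eq:range}.\qed

\section{Smooth and Nonconvex-Strongly-Concave Setting}
\paragraph{Proof of Theorem~\ref{thm:ssc} and Remark~\ref{rem:ssc}.} Take $\rho=\kappa\ell$ and $\lambda=0$. Both parameter choices satisfy
\[
\ey\le\tfrac1\ell,\qquad c\le\tfrac\mu{16},\qquad\rho\ex\le\tfrac1{64},\qquad\ex\le\tfrac{\ey}{64},\qquad\tfrac{\rho\ey\sigma^2}M\le\tfrac{\epsilon^2}{48}.
\]
Thus Lemma~\ref{lem:step} applies with $K=0$ and $\mu_t=\mu$. In the notation of Appendix~\ref{app:lemmas}, we bound $\g_{\x}$ and $\nabla\Phi(\x)$ in terms of $R_t$. Optimality of $\w$ gives $\nabla_{\x}f(\w,\z)=2\rho(\x-\w)$, so by smoothness
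\begin{equation}\label{eq:grad}
\|\nabla_{\x}f(\x,\bv)\|\le3\rho\|\w-\x\|+\ell\|\z-\bv\|\qquad\text{for all }\bv\in\Y.
\end{equation}
For $\bv=\y$, the Cauchy--Schwarz inequality and $\ell^2=\rho\mu$ give $\|\g_{\x}\|^2\le(9\rho+2\ell^2/\mu)R_t=11\rho R_t$.

Next let $\bv$ maximize $f(\x,\cdot)$. Strong concavity with the optimality of $\bv$, followed by the optimality of $\z$ for $h(\w,\cdot)$, gives
\[
\mu\|\bv-\z\|^2\le\ip{\nabla_{\y}f(\x,\z)}{\bv-\z}\le\ip{\nabla_{\y}f(\x,\z)-\nabla_{\y}f(\w,\z)-2c(\z-\y^+)}{\bv-\z}.
\]
Hence $\mu\|\bv-\z\|\le\ell\|\w-\x\|+2c\|\z-\y^+\|$. By (F3) and Eq.~\eqref{eq:grad},
\[
\|\nabla\Phi(\x)\|^2\le\big(4\rho\|\w-\x\|+2c\kappa\|\z-\y^+\|\big)^2\le(16\rho+2c\kappa^2)R_t\le17\rho R_t .
\]

In Lemma~\ref{lem:step} we now have $\ex\EE\|\hg_{\x}\|^2\le\frac{11}{64}\EE[R_t]+\frac{\ey\sigma^2}{64M}$, and so
\[
\frac{53}{64}\EE[R_t]\le\frac{\EE[V_t-V_{t+1}]}{2\rho\ex}+\frac{129}{64}\cdot\frac{\ey\sigma^2}M .
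\]
Multiplying by $\frac{64}{53}\cdot17\rho$, averaging over $t$ and using Eq.~\eqref{eq:range}, we obtain
\[
\frac1{T+1}\sum_{t=0}^T\EE\|\nabla\Phi(\x_t)\|^2\le\frac{11}{T+1}\left(\frac{\Delta_\Phi}{\ex}+\frac{\rho D^2}{\ey}\right)+\frac{42\rho\ey\sigma^2}M .
\]
The last term is at most $\frac78\epsilon^2$, so $T=O\big((\kappa^2\Delta_\Phi+\kappa\ell D^2)/(\ey\epsilon^2)\big)$ steps suffice. They cost $MT$ evaluations, and $M/\ey=O(\ell\max\{1,\kappa\sigma^2\epsilon^{-2}\})$ for both parameter choices.\qed

\section{Smooth and Nonsmooth Nonconvex-Concave Settings}
In this appendix and the next, $f$ is $L$-Lipschitz in $\x$, and hence so is $\Phi$. Then (F2) gives $\|\nabla\Phi_{1/2\rho}(\x_0)\|\le L$. It also gives $\|\nabla\Phi_{1/2\rho}(\x_0)\|^2\le4\rho\Delta_\Phi$, because $\rho\|\x_0-\hat\x_0\|^2\le\Phi(\x_0)-\Phi(\hat\x_0)$. We may therefore assume
\begin{equation}\label{eq:wlog}
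\epsilon\le L\qquad\text{and}\qquad\epsilon^2\le4\rho\Delta_\Phi,
\end{equation}
since otherwise $\x_0$ is already $\epsilon$-stationary and $T=0$ suffices.

\paragraph{Proof of Theorems~\ref{thm:sc} and~\ref{thm:nc} and Remarks~\ref{rem:sc} and~\ref{rem:nc}.} Put $\rho=\ell$ in the smooth case. Because $\epsilon\le L_\sigma$, the stepsizes in all these statements satisfy
\[
\rho\ex L_\sigma^2\le\frac{\epsilon^2}{48},\qquad\rho\ey(K+\sigma^2)\le\frac{\epsilon^2}{16},\qquad\rho cD^2\le\frac{\epsilon^2}{4096},\qquad\text{where }c=\frac{\rho\ex}{\ey}.
\]
Take $\mu=0$ and $\lambda=4c$. Then Eq.~\eqref{eq:cond} holds, and $(c_0+\lambda)D^2=5cD^2\le\Delta_\Phi$ by Eq.~\eqref{eq:wlog}. The right side in Lemma~\ref{lem:moreau} is at most
\[
\frac{6\Delta_\Phi}{\ex(T+1)}+\left(\frac6{48}+\frac{12}{16}+\frac{72}{4096}\right)\epsilon^2\le\frac{6\Delta_\Phi}{\ex(T+1)}+\frac9{10}\epsilon^2 .
\]
Thus $T=\lfloor60\Delta_\Phi/(\ex\epsilon^2)\rfloor$ suffices. Substituting each value of $\ex$ gives the stated bounds.\qed

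\section{Nonsmooth and Nonconvex-Strongly-Concave Setting}
\paragraph{Proof of Theorem~\ref{thm:nsc}.} Assume Eq.~\eqref{eq:wlog}, and take $c_0=\lambda=0$ and $T=\lfloor60\Delta_\Phi/(\ex\epsilon^2)\rfloor$. The stepsizes give $c_{t+1}-c_t\le\rho\ex\mu$ and $c_{t+1}\le\rho\ex\mu B$, while
\[
\rho\ex B\le\rho\sqrt{\ex/\mu}+\rho\ex\le\frac{\epsilon^2}{L_\sigma^2}\left(\frac1{64}+\frac1{48}\right)\le\frac18 .
\]
Hence Eq.~\eqref{eq:cond} holds, and $T+1\ge15/(\rho\ex)\ge B$.

It remains to bound the average stepsize. Since $B\ge s\Lambda$ and $\log s\le\Lambda/2$, we have $1+\log B=1+\log\frac Bs+\log s\le\frac Bs+\frac\Lambda2\le\frac{3B}{2s}$. The first $T+1$ steps meet at most $2(T+1)/B$ periods of the schedule, so
\[
\bar\eta_{\y}\le\frac2B\sum_{k=1}^B\frac1{\mu k}\le\frac{2(1+\log B)}{\mu B}\le\frac3{\mu s}=\frac{3\epsilon^2}{64\rho L_\sigma^2}.
\]
The right side in Lemma~\ref{lem:moreau} is therefore at most $(\frac1{20}+\frac18+\frac9{16})\epsilon^2<\epsilon^2$. Substituting $\ex$ into $T$ gives the stated bound.\qed

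\paragraph{Proof of Remark~\ref{rem:nsc}.} Here $c=\rho\ex/\ey\le\mu/8$, so Eq.~\eqref{eq:cond} holds with $c_0=c$ and $\lambda=0$. The right side in Lemma~\ref{lem:moreau} is at most $\frac3{T+1}\big(\frac{\Delta_\Phi}{\ex}+\frac{\rho D^2}{\ey}\big)+\frac78\epsilon^2$, and the bound follows.\qed

\end{document}
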